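\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\newcommand{\remark}{\medskip\noindent{\sc Remark:}\ }
\newcommand{\ord}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\m}{\mathbf m}
\newcommand{\M}{\mathbf M}
\newcommand{\N}{\mathbf N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{\bf A Levinson--Galerkin type algorithm in two dimensions: almost linear
average cost for polynomially conditioned positive definite Toeplitz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing the degree of a trigonometric least squares approximation from
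scattered noisy samples leads to a family of nested Toeplitz systems. In one
dimension the Levinson--Galerkin algorithm solves the whole family at a cost
proportional to the total length of the solutions. We prove a two-dimensional
counterpart. Consider the nested sections, with $N^2$ unknowns, of any positive
definite two-level Toeplitz matrix whose eigenvalues obey known polynomial
upper and lower bounds. For every $\eta>0$, a randomized algorithm solves all
the systems $N=1,\dots,M$ to inverse polynomial accuracy in
$\ord(M^{3+\eta})$ expected arithmetic operations. For all $N$ outside a set of
density zero, it solves a single system in $\ord(N^{2+\eta})$ expected
operations. Nothing further is assumed about the generating function. The proof
uses a telescoping inequality for Toeplitz determinants, which shows that a
filter bank preconditioner leaves few outlying eigenvalues at most levels. For
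$r$ arbitrary nodes in the plane, we then compute a Tikhonov regularized least
squares polynomial that meets the discrepancy criterion up to a prescribed
tolerance and has at most $1+\xi$ times the minimal degree $N_0$. This takes
$\ord(r+N_0^{2+\eta}/\xi)$ expected operations, up to factors polylogarithmic in
the degree, the tolerance and the regularization parameter.
\end{abstract}

\section{Introduction}\label{s:intro}

A smooth function is often recovered from noisy samples $s_j$ at scattered nodes
$x_j$ by solving
\begin{equation}\label{LSP}
\min_{p\in\boldsymbol P_N}\ \sum_{j=1}^r |p(x_j)-s_j|^2w_j ,
\end{equation}
where $w_j>0$ and $\boldsymbol P_N$ consists of the trigonometric polynomials of
degree at most $N$ in each variable. A suitable degree is rarely known in
advance. Strohmer \cite{Str00} proposed to increase $N$ until the residual
reaches the noise level. In one dimension the normal equations for
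$N=0,\dots,M$ are nested Toeplitz systems, and his Levinson--Galerkin algorithm
solves all of them in $\ord(M^2)$ operations. Thus each level costs as much as
writing down its solution.

In two dimensions the matrices are two-level Toeplitz, that is, block Toeplitz
with Toeplitz blocks, and the known methods are much less efficient. For $n$
unknowns on a square, the block Levinson recursion \cite{Aka73} suggested in
\cite{Str00} needs $\ord(n^{5/2})$ operations for one level. The superfast
univariate solvers \cite{AG88,WEB24} rely on a bounded displacement rank,
whereas this rank is now of order $\sqrt n$. Displacement methods then give
$n^{(\omega+1)/2}$ operations up to logarithmic factors, where $\omega$ is the
exponent of matrix multiplication \cite{BJS08}. For problem \eqref{LSP}, Li and
Liu \cite{LL26} recently obtained a hierarchical solver with setup cost
$\ord(r\log^2n+n^{3/2}\log^3n)$ at fixed accuracy. All these methods work with
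dense matrices of order $\sqrt n$ or more, so that fast matrix multiplication
does not make them almost linear unless $\omega=2$.

Iterative methods are almost linear under additional hypotheses, for instance
for nodes without large gaps \cite{FGS95} or for generating functions with
isolated zeros of known type \cite{FS96}. In general their cost grows like a
power of the condition number. Circulant preconditioners lose in two dimensions
the strong eigenvalue clustering that they provide in one \cite{ST99}.

Our aim is to show that the nested structure removes this gap between one and
two dimensions. Let a positive definite two-level Toeplitz matrix have order $n$
and known eigenvalue bounds with ratio $\kappa$. We solve its sections to
relative residual $\delta$ by a randomized algorithm whose expected cost,
\emph{averaged over any maximal nested family of sections}, is
\[
\ord\bigl(n^{1+\eta}\log^{C}(3n\kappa)\,\log(1/\delta)\bigr).
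\]
Here $\eta>0$ is arbitrary and $C$ depends only on $\eta$
(Theorem~\ref{t:main}). If $\kappa$ is polynomial in $n$, all square sections
together therefore cost little more than the length of the output, and almost
every one of them can be solved by itself in almost linear time. To our
knowledge neither statement was known for general positive definite two-level
Toeplitz matrices. We do not obtain an almost linear bound at every level. For
the selection of the degree this matters little, since a small random change of
the degree avoids the expensive levels (Theorem~\ref{t:approx}).

The reason is as follows. A polynomial whose degree in one variable is slightly
below the maximum can be multiplied by windows in that variable, and this splits
the problem into smaller ones on strips. The difficult polynomials are those
that are not a stable sum of two terms, one with room in the first variable and
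one with room in the second. Their number is controlled by a mixed second
difference of $\log\det$, and these differences can be summed over the levels.

Several ingredients are classical. Determinant inequalities of the kind we start
from are surveyed in \cite{CT88}. Geronimo and Woerdeman \cite{GW04} used the
vanishing of closely related partial correlations to characterize bivariate
autoregressive models. The preconditioner combines oversampled filter banks
\cite{CV98} with additive Schwarz theory \cite{TW05}. Outliers are removed by a
spectral coarse space, as in \cite{SDH14}, which we find by randomized range
approximation \cite{HMT11}. Our contribution is the bound on the dimension of
this coarse space along nested families, and a recursion in which the bound
holds for all subproblems.

Section~\ref{s:nested} contains the determinant estimates and
Section~\ref{s:filter} the preconditioner. The solver is derived and analyzed in
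Section~\ref{s:alg} and applied to trigonometric approximation in
Section~\ref{s:approx}. Section~\ref{s:misc} discusses its limitations.

We use the following notation. A \emph{size} is a pair $\m=(m_1,m_2)$ of
positive integers. We put $|\m|=m_1m_2$ and
$[\m]=\{0,\dots,m_1-1\}\times\{0,\dots,m_2-1\}$. Sizes are ordered
componentwise, and a \emph{chain} is a totally ordered set of sizes. The space
\[
V_\m=\operatorname{span}\{e^{2\pi ik\cdot x}:k\in[\m]\}\subset L^2([0,1)^2)
\]
is identified with $\mathbb C^{|\m|}$, and $\|\cdot\|$ is the Euclidean or the
spectral norm. A two-level Toeplitz matrix of size $\M$ has the form
$T=(t(k-l))_{k,l\in[\M]}$. It is given by the numbers $t(k)$ and is always
assumed Hermitian. For $\m\le\M$ its \emph{section} $T_\m$ is the principal
submatrix on $[\m]$. If $T$ is positive definite of size $\m$, we write
\begin{equation}\label{symbol}
\langle p,q\rangle_T=\langle Tp,q\rangle=\int f\,p\,\bar q\,dx,\qquad
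f(x)=\sum_{|k_1|<m_1,\ |k_2|<m_2}t(k)e^{2\pi ik\cdot x},
\end{equation}
for $p,q\in V_\m$, and $\|\cdot\|_T$ for the associated norms. The function $f$
may change sign, and $|f|\le4|\m|\,\|T\|$. Operations are counted in exact
arithmetic. Comparisons, rounding, elementary functions and drawing a random
index also have unit cost.

\section{Nested two-level Toeplitz matrices}\label{s:nested}

In this section $T$ is a two-level Toeplitz matrix of size $\M$ with
$I\le T\le\Gamma I$ and $\Gamma\ge3$. All sizes are at most $\M$. Each statement
also holds with the two coordinates interchanged.

\subsection{A telescoping inequality for determinants}

For $S\subseteq[\M]$ let $h(S)$ be the logarithm of the principal minor of $T$
on $S$, with $h(\emptyset)=0$. Then $h$ is invariant under translations within
$[\M]$, and
\begin{gather}
0\le h(S')-h(S)\le|S'\setminus S|\log\Gamma\qquad\text{for }S\subseteq S',
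\label{mono}\\
h(S\cup S')+h(S\cap S')\le h(S)+h(S'). \label{submod}
\end{gather}
The first property holds because every Schur complement in a principal submatrix
of $T$ has its eigenvalues in $[1,\Gamma]$. The second is Koteljanskii's
inequality \cite[Section~7.8]{HJ13}.

Put $D(i,j)=\log\det T_{(i,j)}$, with $D(i,j)=0$ if $ij=0$, and define
\[
d(i,j)=\log\Gamma+D(i-1,j)+D(i,j-1)-D(i,j)-D(i-1,j-1).
\]
Applied directly, \eqref{mono} bounds $d(i,j)$ only by $\min(i,j)\log\Gamma$.
On average the bound is $\log\Gamma$.

\begin{lemma}\label{l:tele}
We have $d\ge0$. If the elements of a chain $\cC$ have distinct second
coordinates, then
\[
\sum_{\m\in\cC}d(\m)\le M_2\log\Gamma .
\]
\end{lemma}

\begin{proof}
The union of $[(i-1,j)]$ and $[(i,j-1)]$ is $[(i,j)]$ without one point, and
their intersection is $[(i-1,j-1)]$. Hence \eqref{submod} and \eqref{mono} give
$d(i,j)\ge0$.

Let $\alpha(i,j)=D(i,j)-D(i-1,j)$. Then $\alpha\ge0$, $\alpha(i,0)=0$, and
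\[
\alpha(i,j)-\alpha(i,j-1)=\log\Gamma-d(i,j).
\]
Apply \eqref{submod} to $[(i,j)]$ and its translate by $(1,0)$. This yields
$D(i+1,j)+D(i-1,j)\le2D(i,j)$, so $\alpha(i,j)$ is nonincreasing in $i$.

The chain is contained in a set $\{(g(j),j):1\le j\le M_2\}$, where
$g:\{0,\dots,M_2\}\to\{1,\dots,M_1\}$ is nondecreasing. Therefore
\[
\alpha(g(j),j)\le\alpha(g(j-1),j-1)+\log\Gamma-d(g(j),j).
\]
Sum over $j=1,\dots,M_2$ and use $\alpha\ge0$ and $d\ge0$.
\end{proof}

\subsection{Stable splitting at most levels}

Fix an integer $a\ge1$. For a size $\m$ and $i=1,2$ let
\[
S_i=\{k\in[\m]:a\le k_i<m_i-a\},
\]
and let $X_i\subseteq V_\m$ be the space of polynomials with frequencies in
$S_i$. We call direction $i$ \emph{long} if $m_i>2a$. Otherwise $X_i=\{0\}$.
Let $Q_i$ be the projection of $V_\m$ onto $X_i$ that is orthogonal for
$\langle\cdot,\cdot\rangle_T$, and set
\[
\rho(\m)=\text{the number of eigenvalues of $Q_1+Q_2$ below }1/2 .
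\]
This number depends only on $T_\m$ and $a$.

\begin{lemma}\label{l:count}
We have $\rho(\m)\le2a\min(m_1,m_2)$. If both directions are long, then
\[
\rho(\m)\le4a^2+4\sum_{0\le i,j<2a}d(m_1-i,m_2-j).
\]
\end{lemma}

\begin{proof}
Since $Q_1+Q_2\ge Q_i$, the number $\rho(\m)$ is at most the codimension of
$X_i$. This proves the first bound.

Let $X_0=X_1\cap X_2$, and let $X_i'$ be the $T$-orthogonal complement of $X_0$
in $X_i$. Choose $T$-orthonormal bases of $X_1'$ and $X_2'$. Their union is a
basis of $X_1'+X_2'$ with Gram matrix
\[
G=\begin{bmatrix}I&G_{12}\\G_{12}^*&I\end{bmatrix}.
\]
Denote the singular values of $G_{12}$ by $\sigma_l$. The operator $Q_1+Q_2$
equals $2$ on $X_0$. It vanishes on the $T$-orthogonal complement of $X_1+X_2$,
which has dimension $4a^2$. On $X_1'+X_2'$ it is the frame operator of our basis
and so has the eigenvalues of $G$, namely $1\pm\sigma_l$ and possibly $1$. As
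$\log(4/3)>1/4$,
\[
\rho(\m)=4a^2+\#\{l:\sigma_l>1/2\}
\le4a^2-4\sum_l\log(1-\sigma_l^2)=4a^2-4\log\det G .
\]
The matrix $G$ is obtained from the submatrix of $T$ on $S_1\cup S_2$ by
eliminating $S_1\cap S_2$ and normalizing the two diagonal blocks of the Schur
complement. Hence, by \eqref{mono},
\begin{align*}
-\log\det G&=h(S_1)+h(S_2)-h(S_1\cap S_2)-h(S_1\cup S_2)\\
&\le D(m_1-2a,m_2)+D(m_1,m_2-2a)-D(m_1-2a,m_2-2a)\\
&\qquad-D(m_1,m_2)+4a^2\log\Gamma .
\end{align*}
The last expression equals the double sum in the statement, which telescopes in
both indices.
\end{proof}

\begin{theorem}\label{t:avg}
If the elements of a chain $\cC$ have distinct second coordinates, then
\[
\sum_{\m\in\cC}\rho(\m)\le20\,a^2M_2\log\Gamma .
\]
\end{theorem}

\begin{proof}
The chain has at most $M_2$ elements. If some direction is not long, then
$\rho(\m)\le4a^2$. For fixed $0\le i,j<2a$, the remaining sizes, shifted by
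$-(i,j)$, form a chain to which Lemma~\ref{l:tele} applies. By
Lemma~\ref{l:count} the sum is at most $4a^2M_2+16a^2M_2\log\Gamma$.
\end{proof}

\section{Filter banks as preconditioner}\label{s:filter}

We now construct a preconditioner with at most $\rho(\m)$ small eigenvalues out
of smaller two-level Toeplitz matrices. Let $\Gamma\ge100$, let $K$ be an
integer with $2\le K\le\Gamma$, and put
\begin{equation}\label{param}
\ell=\lceil10\log\Gamma\rceil,\qquad a=K^2\ell,\qquad J=K\ell .
\end{equation}
Thus $e^{-\ell}\le\Gamma^{-10}$, $\ell\le\Gamma$ and $J\le\Gamma^2$. Here and in
Section~\ref{ss:out}, $T$ is a two-level Toeplitz matrix of size $\m$ with
\begin{equation}\label{standing}
I\le T\le\Gamma I,\qquad|\m|\le\Gamma .
\end{equation}

Our windows are the univariate polynomials
\[
\psi(x)=\Bigl(\frac{1+e^{2\pi ix}}2\Bigr)^a,\qquad
\psi_j(x)=\psi(x-j/J),\quad j=0,\dots,J-1 .
\]
Note that $|\psi(x)|^2=\cos^{2a}(\pi x)=\sum_{|s|\le a}\pi_se^{2\pi isx}$ with
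$\pi_s=4^{-a}\binom{2a}{a+s}$.

\begin{lemma}\label{l:window}
The number $\gamma=J\pi_0$ is at least $1$, and for all $x$
\begin{gather}
\Bigl|\sum_j|\psi_j(x)|^2-\gamma\Bigr|\le2Je^{-\ell},\label{unity}\\
|\psi(x)\psi(x+y)|\le e^{-\ell}\qquad
\text{if }\operatorname{dist}(y,\mathbb Z)\ge1/K.\label{far}
\end{gather}
\end{lemma}

\begin{proof}
From $\pi_0\ge1/(2\sqrt a)$ we get $\gamma\ge\sqrt\ell/2\ge1$. The sum in
\eqref{unity} equals $J\sum_{J\mid s}\pi_se^{2\pi isx}$, and Hoeffding's
inequality gives $\sum_{|s|\ge J}\pi_s\le2e^{-J^2/a}=2e^{-\ell}$. For
\eqref{far} we may assume $1/K\le|y|\le1/2$. Then
\[
|\cos\pi x\,\cos\pi(x+y)|\le\tfrac12(1+\cos\pi y)=1-\sin^2(\pi y/2)\le1-y^2,
\]
and $(1-y^2)^a\le e^{-a/K^2}=e^{-\ell}$.
\end{proof}

Let $\varphi(s)=\lceil(s-a)/K\rceil$. Suppose that direction $1$ is long and put
$\m'=(\varphi(m_1),m_2)$. The number of multiples of $K$ in $[0,m_1-a)$ is
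$\varphi(m_1)$. Therefore
\[
(E_{1,j}q)(x)=K\,\psi_j(x_1)\,q(Kx_1,x_2)
\]
defines a map $E_{1,j}:V_{\m'}\to V_\m$, and $\|E_{1,j}\|\le K$. The
\emph{children} of $T$ in direction $1$ are the matrices
\[
T^{(1,j)}=I+E_{1,j}^*TE_{1,j},\qquad j=0,\dots,J-1.
\]
They satisfy $I\le T^{(1,j)}\le2K^2\|T\|I$. By \eqref{symbol} they are two-level
Toeplitz matrices of size $\m'$ with entries
\begin{equation}\label{child}
t^{(1,j)}(k)=\delta_{k,0}
+K^2\sum_{|s|\le a}\pi_se^{-2\pi isj/J}\,t(Kk_1-s,k_2).
\end{equation}
This formula does not involve $\m$. Consequently \emph{the children of a section
are sections of the children}.

If direction $2$ is long, we define $E_{2,j}$ and $T^{(2,j)}$ by interchanging
the variables. The preconditioner is
\[
B=B_1+B_2,\qquad B_i=\sum_{j}E_{i,j}\,(T^{(i,j)})^{-1}E_{i,j}^*,
\]
where $B_i=0$ if direction $i$ is not long.

\begin{proposition}\label{p:precond}
The eigenvalues of $BT$ lie in $[0,4\ell]$, and at most $\rho(\m)$ of them are
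smaller than $1/56$.
\end{proposition}

\begin{proof}
By the min-max principle it suffices to prove the inequalities
\begin{equation}\label{twosided}
0\le B_iT\le2\ell I,\qquad Q_i\le14B_iT+\tfrac18I
\end{equation}
between $T$-selfadjoint operators. We may assume that $i=1$ and that this
direction is long, and we drop the index $1$ from $E_{1,j}$. On tuples
$q=(q_j)_{j=0}^{J-1}$ in $V_{\m'}$ we use the Hilbert norm
\[
\|q\|_*^2=\sum_j\langle T^{(1,j)}q_j,q_j\rangle
=\sum_j\bigl(\|q_j\|^2+\|E_jq_j\|_T^2\bigr).
\]
Put $\cE q=\sum_jE_jq_j$, and let $\cE^\dagger$ be the adjoint of $\cE$ for the
norms $\|\cdot\|_*$ and $\|\cdot\|_T$. Then $B_1T=\cE\cE^\dagger$.

\emph{Upper bound.} If $j$ and $j'$ have cyclic distance at least $\ell$, then
\eqref{symbol} and \eqref{far} give
\[
|\langle E_jq_j,E_{j'}q_{j'}\rangle_T|\le4\Gamma^2K^2e^{-\ell}\|q_j\|\,\|q_{j'}\|.
\]
For each $j$ there are at most $2\ell-1$ other choices of $j'$, including
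$j'=j$. For these we use the Cauchy--Schwarz inequality. Since
$4\Gamma^2K^2Je^{-\ell}\le1$, we obtain
\[
\|\cE q\|_T^2\le(2\ell-1)\sum_j\|E_jq_j\|_T^2+\sum_j\|q_j\|^2\le2\ell\|q\|_*^2 .
\]
This is the first part of \eqref{twosided}.

\emph{Lower bound.} Let $v\in V_\m$, $p=Q_1v$ and $q_j=K^{-1}E_j^*p$. The $k$th
coefficient of $q_j$ is the coefficient of $\bar\psi_jp$ at $(Kk_1,k_2)$, so
$\|q_j\|\le\|\psi_jp\|$. Because $p\in X_1$, all $x_1$-frequencies of
$\bar\psi_jp$ lie in $[0,m_1-a)$. Thus $q_j$ collects every coefficient whose
first index is a multiple of $K$, that is,
\[
Kq_j(Kx_1,x_2)=\sum_{s=0}^{K-1}(\bar\psi_jp)(x_1+s/K,x_2).
\]
Multiplying by $\psi_j$ and using \eqref{far} for $s\ne0$, we find
\begin{equation}\label{alias}
E_jq_j=|\psi_j|^2p+\chi_j,\qquad\|\chi_j\|\le Ke^{-\ell}\|p\| .
\end{equation}
Both $|\psi_j|^2p$ and $\chi_j$ belong to $V_\m$.

By \eqref{unity}, $\sum_j|\psi_j|^4\le\sum_j|\psi_j|^2\le2\gamma$. The
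Fej\'er--Riesz theorem provides a trigonometric polynomial $g(x_1)$ with
frequencies in $[-a,a]$ such that $2\gamma-\sum_j|\psi_j|^4=|g|^2$. As
$gp\in V_\m$, formula \eqref{symbol} shows that
\[
\sum_j\bigl\||\psi_j|^2p\bigr\|_T^2=2\gamma\|p\|_T^2-\|gp\|_T^2\le2\gamma\|p\|_T^2 .
\]
Together with \eqref{standing} and \eqref{alias} this gives
\[
\|q\|_*^2\le\bigl(2\gamma+4\gamma+2\Gamma JK^2e^{-2\ell}\bigr)\|p\|_T^2
\le7\gamma\|p\|_T^2 .
\]
Moreover, by \eqref{unity} and \eqref{alias},
\[
\|\cE q-\gamma p\|_T\le\sqrt\Gamma\,(2J+JK)e^{-\ell}\|p\|\le\tfrac14\|p\|_T .
\]
It follows that
\[
\gamma\|p\|_T^2=\langle\gamma p,v\rangle_T
\le\|q\|_*\|\cE^\dagger v\|_*+\tfrac14\|p\|_T\|v\|_T .
\]
Since $\gamma\ge1$, we get
$\|p\|_T\le\sqrt7\,\|\cE^\dagger v\|_*+\frac14\|v\|_T$. Squaring proves the
second part of \eqref{twosided}.
\end{proof}

\section{An algorithm for nested two-level Toeplitz systems}\label{s:alg}

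We call a Hermitian matrix $Z$ an \emph{approximate inverse} of $T$ if
$\|I-ZT\|\le1/(2\Gamma)$. Under \eqref{standing} this implies
$\|Z-T^{-1}\|\le1/(2\Gamma)$, and hence
\[
\tfrac12T^{-1}\le Z\le\tfrac32T^{-1}.
\]
We build such a $Z$ from approximate inverses of the children. It is stored as a
procedure for multiplying by a vector.

\subsection{Removing the outlying eigenvalues}\label{ss:out}

Suppose that the children also satisfy \eqref{standing} and have approximate
inverses $Z_{i,j}$. Put
\begin{equation}\label{HP}
H=\frac1{6\ell}\sum_{i,j}E_{i,j}Z_{i,j}E_{i,j}^*,\qquad
P=(I-HT)^\tau,\qquad\tau=672\,\ell^2 .
\end{equation}
If there are no children, then $H=0$. We have $B/(12\ell)\le H\le B/(4\ell)$. By
Proposition~\ref{p:precond}, the $T$-selfadjoint operator $P$ has its eigenvalues
in $[0,1]$, and at most $\rho(\m)$ of them exceed $e^{-\ell}$.

For an integer $R\ge1$ let $\Omega=\sqrt{|\m|/R}\;\Delta F^*\Pi$. Here $\Delta$
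is diagonal with independent random signs, $F$ is the unitary two-dimensional
Fourier matrix, and the $R$ columns of $\Pi$ are independent, uniformly chosen
coordinate vectors. Clearly $\|\Omega\|\le\sqrt{|\m|}$. Define
\begin{equation}\label{Z}
\begin{gathered}
W=P\Omega,\qquad G=W^*TW+\Gamma^{-18}I,\qquad Y=WG^{-1}W^*,\\
Z=\sum_{s=0}^{2\tau-1}(I-HT)^sH+PYP^* .
\end{gathered}
\end{equation}
The matrix $Z$ is Hermitian, and $P^*T=TP$ implies
\begin{equation}\label{error}
I-ZT=P(I-YT)P .
\end{equation}
We form and invert the $R\times R$ matrix $G$, but always apply $W$ as the
product $P\Omega$. This keeps the setup cost linear in $R$, which is needed
because Theorem~\ref{t:avg} controls only the first moment of $\rho$.

\begin{lemma}\label{l:coarse}
If $R\ge32\ell^2\rho(\m)$, then $\|I-ZT\|\le\Gamma^{-8}$ with probability at
least $1-\Gamma^{-7}$.
\end{lemma}

\begin{proof}
Write $P=P_0+P_1$, where $P_0$ has rank $\rho'\le\rho(\m)$ and
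$\|P_1\|_T\le e^{-\ell}$. Let the columns of $U$ be a Euclidean orthonormal basis
of the Euclidean orthogonal complement of $\ker P_0$. We first show that
\begin{equation}\label{embed}
U^*\Omega\Omega^*U\ge\tfrac12I
\end{equation}
with the stated probability. There is nothing to show if $\rho'=0$. Otherwise we
follow the argument of \cite{Tro11}.

Hoeffding's inequality, applied to real and imaginary parts, shows that each
entry of $F\Delta U$ has squared modulus at most $4\ell/|\m|$, except with
probability $4e^{-\ell}$. Fix $\Delta$ such that this holds for all entries. The
left side of \eqref{embed} then has expectation $I$. It is a sum of $R$
independent positive semidefinite matrices of order $\rho'$, each of norm at most
$\beta=4\ell\rho'/R\le1/(8\ell)$. By the matrix Chernoff inequality
\cite[Theorem~1.1]{Tro12}, such a sum has an eigenvalue below $1/2$ with
probability at most $\rho'e^{-1/(8\beta)}$. The total probability of failure is
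at most $5\Gamma^2e^{-\ell}\le\Gamma^{-7}$.

Assume \eqref{embed} and let $v\in V_\m$. There is a vector $y$ with
$U^*\Omega y=U^*v$ and $\|y\|\le\sqrt2\|v\|$. Then $P_0(v-\Omega y)=0$, so
\[
\|Pv-Wy\|_T=\|P_1(v-\Omega y)\|_T
\le e^{-\ell}\sqrt\Gamma\,(1+\sqrt{2\Gamma})\|v\|\le2\Gamma^{-9}\|v\| .
\]
The vector $y'=G^{-1}W^*TPv$ minimizes $\|Pv-Wy'\|_T^2+\Gamma^{-18}\|y'\|^2$.
Comparison with $y$ gives $\|(I-YT)Pv\|_T^2\le6\Gamma^{-18}\|v\|^2$. The lemma
follows from \eqref{error}, $\|P\|_T\le1$ and $T\ge I$.
\end{proof}

The number $\rho(\m)$ is not known to the algorithm. We therefore double $R$ and
check the result with random vectors, in the manner of Freivalds \cite{Fre77}.

\begin{algorithm}[Approximate inverse]\label{a:inv}
Let the entries of $T$ and the parameters $K,\Gamma$ be given.
\begin{enumerate}
\item Compute the children of $T$ in all long directions by \eqref{child}. Apply
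the algorithm to each of them, and define $H$ and $P$ by \eqref{HP}.
\item For $R=1,2,4,\dots$ draw a new $\Omega$, compute $G^{-1}$ and define $Z$ by
\eqref{Z}. Draw $2\ell$ vectors $g$ of independent random signs. Return $Z$ if
$\|g-ZTg\|\le\Gamma^{-3}$ for all of them, or if $R\ge64a\ell^2\sqrt{|\m|}$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{l:test}
The last value of $R$ is always at most $128a\ell^2\sqrt{|\m|}$. Suppose that
Step~1 has produced approximate inverses. Then, with probability at least
$1-2\Gamma^{-7}$, Step~2 returns an approximate inverse and
$R\le64\ell^2(1+\rho(\m))$.
\end{lemma}

\begin{proof}
The first claim is clear. It shows that there are at most $\Gamma$ trials.

If $Z$ is not an approximate inverse, some entry of $I-ZT$ has modulus greater
than $1/(2\Gamma^2)>\Gamma^{-3}$. Fix all signs of $g$ except the one that
multiplies this entry. At least one of the two remaining choices violates the
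test. Hence $Z$ passes with probability at most $4^{-\ell}\le\Gamma^{-10}$.

By Lemma~\ref{l:count}, $32\ell^2\rho(\m)\le64a\ell^2\sqrt{|\m|}$. Unless a test
has been passed earlier, the loop thus reaches the first $R\ge32\ell^2\rho(\m)$.
By Lemma~\ref{l:coarse} this trial passes, except with probability $\Gamma^{-7}$.
A union bound completes the proof.
\end{proof}

\subsection{The cost along a nested family}

We can now prove the main result.

\begin{theorem}\label{t:main}
For every $\eta>0$ there are a constant $C$ and a randomized algorithm with the
following property. Let $T$ be a two-level Toeplitz matrix of size $\M$ with
$I\le T\le\kappa I$, and put
\[
n=|\M|,\qquad\Lambda=C\,n^{1+\eta}\log^C(3n\kappa).
\]
There are numbers $0\le\theta(\N)\le\sqrt n$, $\N\le\M$, depending only on $T$,
$\kappa$ and $\eta$, such that:
\begin{enumerate}
\item[(i)] For every chain $\cC$ of sizes at most $\M$,
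\[
\sum_{\N\in\cC}\theta(\N)\le M_1+M_2 .
\]
\item[(ii)] Given $T_\N$, $n$, $\kappa$, a vector $b\in V_\N$ and
$0<\delta\le1/2$, the algorithm returns $c$ with $\|T_\N c-b\|\le\delta\|b\|$.
Its expected number of operations is at most
$\bigl(\theta(\N)+\log(1/\delta)\bigr)\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let
\[
L=\lceil8/\eta\rceil,\qquad K=\max(2,\lceil n^{1/L}\rceil),\qquad
\Gamma=\Gamma_0n^3\kappa ,
\]
and define $\ell,a,J$ by \eqref{param}. The constant $\Gamma_0\ge100$ depends on
$L$ and is so large that $(2\ell)^{L+1}\le\Gamma$ whenever $\Gamma\ge\Gamma_0$.
All implied constants below depend only on $L$. We apply
Algorithm~\ref{a:inv} to $T_\N$.

\emph{The recursion tree.} A node $\nu$ is a sequence of pairs $(i,j)$. Suppose
that it contains $u_1$ steps in direction $1$ and $u_2$ in direction $2$, and let
$u=u_1+u_2$ be its depth. Its matrix has size
\[
\m^\nu(\N)=\bigl(\varphi^{u_1}(N_1),\varphi^{u_2}(N_2)\bigr),
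\]
where the exponents denote iteration. Since $\varphi(s)\le s/K$, we have
$1\le|\m^\nu(\N)|\le n_\nu:=n/K^u$. Hence $K^u\le n$ and $u\le L$. The matrix has
norm at most $(2K^2)^u\kappa\le n^3\kappa$, so \eqref{standing} holds at every
node. There are at most $(2K\ell)^u$ nodes of depth $u$, and thus
\begin{equation}\label{total}
\sum_\nu n_\nu\le(2\ell)^{L+1}n .
\end{equation}
In particular there are at most $\Gamma^2$ nodes.

Let $\rho_\nu(\N)$ be the number $\rho$ of the matrix at $\nu$, and let $R_\nu$
be the last value of $R$ used there. Apply Lemma~\ref{l:test} from the leaves to
the root. With probability at least $1-2\Gamma^{-5}$ its conclusion holds at all
nodes. In every case $R_\nu\le128\ell^2\Gamma^{7/2}$, and therefore
\begin{equation}\label{ER}
\mathbb E\,R_\nu\le65\,\ell^2\,(1+\rho_\nu(\N)).
\end{equation}

\emph{Cost of one multiplication.} At the node $\nu$, a multiplication by $Z$
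needs at most $6\tau$ multiplications by $H$ and by $T$, and one each by
$\Omega$, $\Omega^*$ and $G^{-1}$. The matrices $T$ and $F$ are applied by FFT in
$\ord(\ell n_\nu)$ operations. All the $E_{i,j}$ and their adjoints take
$\ord(Jan_\nu)$ operations. By the first claim of Lemma~\ref{l:test},
$R_\nu^2=\ord(K^4\ell^6n_\nu)$. The cost $A_\nu$ of a multiplication by $Z$
therefore satisfies
\[
A_\nu\le\ord(K^4\ell^6n_\nu)+6\tau\sum_{\mu\text{ child of }\nu}A_\mu .
\]
Since $\sum_\mu n_\mu\le2\ell n_\nu$ and the depth is at most $L$, induction
gives
\begin{equation}\label{apply}
A_\nu=\ord(K^4\ell^{3L+6}n_\nu).
\end{equation}
This holds for all outcomes of the random choices and for every trial in Step~2.

\emph{Cost of the setup.} The entries of the children cost $\ord(Jan_\nu)$
operations. In one trial, each of the $R$ columns of $G$ and each of the $2\ell$
tests is computed within the bound \eqref{apply}. Inverting $G$ takes
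$\ord(R^3)=R\cdot\ord(K^4\ell^6n_\nu)$ operations. All trials at $\nu$ together
thus cost $\ord(R_\nu K^4\ell^{3L+7}n_\nu)$. Define
\[
\theta(\N)=\frac{1}{2a^2\ell\,(2\ell)^{L+1}n}\sum_\nu n_\nu\,\rho_\nu(\N).
\]
Lemma~\ref{l:count} and \eqref{total} give $\theta(\N)\le\sqrt n$. By
\eqref{total} and \eqref{ER}, the expected cost of Algorithm~\ref{a:inv} is
\begin{equation}\label{setup}
\ord\bigl(K^8\ell^{4L+13}\,n\,(1+\theta(\N))\bigr).
\end{equation}

\emph{Proof of (ii).} Starting from $c=0$, perform $\lceil\log_2(1/\delta)\rceil$
steps of the iteration $c\leftarrow c+Z(b-T_\N c)$. Check the residual, and if it
is too large, start again with a new setup. An approximate inverse at least
halves the residual in each step. The attempts are independent and each succeeds
with probability at least $1/2$, so the expected total cost is at most twice that
of one attempt. Now (ii) follows from \eqref{apply} and \eqref{setup}, because
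$K^8\le256n^\eta$ and $\ell=\ord(\log(3n\kappa))$.

\emph{Proof of (i).} List $\cC$ in increasing order. Let $\cC_2$ consist of the
first element and of those whose second coordinate exceeds that of their
predecessor. Let $\cC_1=\cC\setminus\cC_2$. The elements of $\cC_i$ have distinct
$i$th coordinates.

Since $\varphi$ is nondecreasing, the tree of $T_\N$ is contained in the tree of
$T_\M$. Fix a node $\nu$ of the latter, with matrix $T^\nu$, and put
$\rho_\nu(\N)=0$ if $\nu$ does not occur for $\N$. If it does occur, then by
\eqref{child} its matrix is the section of $T^\nu$ of size $\m^\nu(\N)$.

Every integer has exactly $K$ integer preimages under $\varphi$. So at most
$K^{u_2}$ elements of $\cC_2$ give the same second coordinate of $\m^\nu(\N)$.
From each such group choose an element with the largest $\rho_\nu$. The sizes
$\m^\nu(\N)$ of the chosen elements form a chain with distinct second
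coordinates. Theorem~\ref{t:avg}, applied to $T^\nu$, yields
\[
\sum_{\N\in\cC_2}\rho_\nu(\N)
\le K^{u_2}\cdot20a^2\,\frac{M_2}{K^{u_2}}\log\Gamma\le2a^2\ell M_2 .
\]
In the same way the sum over $\cC_1$ is at most $2a^2\ell M_1$. Multiply by
$n_\nu$, sum over $\nu$, and use \eqref{total}.
\end{proof}

\begin{corollary}\label{c:square}
Let $t$ be defined on $\mathbb Z^2$. Assume that
$(N+1)^{-\alpha}I\le T_{(N,N)}\le(N+1)^\alpha I$ for all $N\ge1$, with a known
constant $\alpha\ge1$. Consider the systems $T_{(N,N)}c=b^{(N)}$, with arbitrary
right hand sides, to be solved with relative residual $(N+1)^{-\alpha}$. Let
$\eta>0$ and $0<\beta<1$.
\begin{enumerate}
\item[(i)] The systems $N=1,\dots,M$ can be solved in $\ord(M^{3+\eta})$ expected
operations in total.
\item[(ii)] There is a set of levels, with $\ord(M^{1-\beta})$ elements below $M$
for every $M$, outside which the single system at level $N$ can be solved in
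$\ord(N^{2+\beta+\eta})$ expected operations.
\end{enumerate}
The implied constants depend only on $\alpha,\beta,\eta$.
\end{corollary}

\begin{proof}
For each power of two $M'$, treat the levels $M'/2<N\le M'$ by applying
Theorem~\ref{t:main}, with $\eta/3$, to $(M'+1)^\alpha T_{(M',M')}$. The numbers
$\theta(N,N)$ sum to at most $2M'$, so at most $2M'^{\,1-\beta}$ of them exceed
$M'^{\,\beta}$. Sum over $M'$.
\end{proof}

\remark The solutions in (i) have more than $M^3/3$ entries, so the exponent $3$
cannot be lowered. In (ii) no other level has to be solved, and the exceptional
set does not depend on the right hand sides.

\section{Regularized bivariate trigonometric approximation}\label{s:approx}

Let $x_1,\dots,x_r\in[0,1)^2$ be distinct nodes. We normalize the weights and the
samples by $\sum_jw_j=\sum_jw_j|s_j|^2=1$. Since the nodes are arbitrary, problem
\eqref{LSP} may be singular. We therefore fix $0<\lambda\le1$ and minimize
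\[
\Phi(p)=\sum_{j=1}^r|p(x_j)-s_j|^2w_j+\lambda\|p\|^2 .
\]
The cost will depend on $\lambda$ only through its logarithm. Thus $\lambda$ can
be very small, and smoothness is controlled by the degree, as in \cite{Str00}.

Let $p^{(N)}$ be the minimizer in $\boldsymbol P_N$. Its coefficients satisfy
$Tc^{(N)}=b$, where $T$ is the two-level Toeplitz matrix of size $(2N+1,2N+1)$
and $b$ the vector given by
\begin{equation}\label{moments}
t(k)=\lambda\delta_{k,0}+\sum_jw_je^{-2\pi ik\cdot x_j},\qquad
b_k=\sum_jw_js_je^{-2\pi ik\cdot x_j}.
\end{equation}
The minimum is $\Phi_N=1-\langle c^{(N)},b\rangle$. It is nonincreasing in $N$,
and it tends to $0$, as one sees by placing a Dirichlet kernel of height $s_j$ at
each node. For a noise level $\eps>0$, the degree selected by the discrepancy
criterion is
\[
N_0=\min\{N:\Phi_N\le\eps^2\}.
\]
No polynomial of degree less than $N_0$ satisfies $\Phi(p)\le\eps^2$.

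\begin{algorithm}[Galerkin scheme with random levels]\label{a:approx}
Let $0\le\xi\le1$ and $0<\delta\le1/2$. Put $z_0=0$ and
$z_{i+1}=z_i+\max(1,\lfloor\xi z_i/3\rfloor)$. For $i=0,1,\dots$ do the
following.
\begin{enumerate}
\item Draw $N$ uniformly from $\{z_i,\dots,z_{i+1}-1\}$. Let $M$ be the least
power of two greater than $N$, and put $n=(2M+1)^2$ and
$\zeta=\delta\lambda^2/(9n^2)$.
\item If this $M$ occurs for the first time, compute all the numbers
\eqref{moments} for degree $M$ with errors at most $\zeta$, preserving Hermitian
symmetry. Let $\tilde T,\tilde b$ be the resulting system for degree $N$.
\item Use Theorem~\ref{t:main}, after scaling by $2/\lambda$ and with
$\kappa=4n/\lambda$, to find $c$ with
$\|\tilde Tc-\tilde b\|\le\zeta\|\tilde b\|$.
\item If $1-\operatorname{Re}\langle c,\tilde b\rangle\le\eps^2+\delta/3$, return
$N$ and the polynomial $p$ with coefficients $c$.
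\end{enumerate}
\end{algorithm}

\begin{theorem}\label{t:approx}
The output of Algorithm~\ref{a:approx} always satisfies
\[
N\le(1+\xi)N_0,\qquad\|p-p^{(N)}\|\le\delta,\qquad\Phi(p)\le\eps^2+\delta .
\]
For every $\eta>0$ it can be computed in an expected number of at most
\[
C\Bigl(r+\min\bigl(\xi^{-1},N_0+1\bigr)(N_0+1)^{2+\eta}\Bigr)
\log^C\frac{N_0+2}{\lambda\delta}
\]
operations, where $C$ depends only on $\eta$.
\end{theorem}

\begin{proof}
\emph{Accuracy.} The exact matrix for degree $M$ lies between $\lambda I$ and
$(n+1)I$. Step~2 changes it by at most $n\zeta\le\lambda/2$ in norm. The computed
matrix thus lies between $(\lambda/2)I$ and $2nI$, which justifies Step~3.

We have $n\ge9$ and $\|\tilde b\|\le2\sqrt n$. Also
$\|c^{(N)}\|\le\lambda^{-1/2}$, because $\Phi_N\le\Phi(0)=1$. From
\[
\tilde T(c-c^{(N)})=(\tilde Tc-\tilde b)+(\tilde b-b)+(T-\tilde T)c^{(N)}
\]
we obtain
\[
\|c-c^{(N)}\|\le\frac2\lambda\bigl(3\sqrt n+n\lambda^{-1/2}\bigr)\zeta
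\le\frac{4n\zeta}{\lambda^2}\le\frac\delta{2n}.
\]
The quantity tested in Step~4 therefore differs from $\Phi_N$ by at most
\[
2\sqrt n\,\|c-c^{(N)}\|+\sqrt n\,\zeta\lambda^{-1/2}
\le9n^{3/2}\zeta/\lambda^2\le\delta/3 .
\]
Moreover $\Phi(p)-\Phi_N=\|c-c^{(N)}\|_T^2\le\delta/3$. Hence every $N\ge N_0$ is
accepted, and every accepted $p$ satisfies $\Phi(p)\le\eps^2+\delta$.

\emph{Degree.} Let $z_i\le N_0<z_{i+1}$. If $z_{i+1}=z_i+1$, the algorithm stops
at $N_0$ at the latest. Otherwise it stops at a level below
$z_{i+2}\le(1+\xi/3)^2z_i\le(1+\xi)N_0$.

\emph{Cost.} Only powers of two $M\le\max(1,4N_0)$ occur. Fix one of them. For
Step~2 we use the Taylor method of \cite{AD96}. Write $x_j=g_j+y_j$, where $g_j$
is a nearest point of the grid $(8M)^{-1}\mathbb Z^2$. For $|k_1|,|k_2|\le2M$,
both terms of $2\pi k\cdot y_j$ have modulus at most $\pi/4$. It suffices to
expand $e^{-2\pi ik\cdot y_j}$ to order $\ord(\log(1/\zeta))$ in each coordinate.
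Each term of the expansion needs one pass through the nodes and one FFT. So
Step~2 costs $\ord((r+n\log n)\log^2(1/\zeta))$ operations.

Let $N$ be a level belonging to this $M$, with $z_i\le N<z_{i+1}$. Then
$z_{i+1}-z_i\ge\max(1,\xi z_i/6)$, $N\le4z_i/3$ and $M\le\max(1,2N)$. Thus $N$ is
drawn with probability at most $\min(1,16/(\xi M))$. There are at most $M$ such
levels. Their matrices form a chain of sections of one matrix of size
$(2M+1,2M+1)$, so their numbers $\theta$ sum to at most $6M$. By
Theorem~\ref{t:main}, used with $\eta/2$, their total expected cost is at most
\[
\min\bigl(M,16/\xi\bigr)\,\bigl(6+\log(1/\zeta)\bigr)\,\Lambda,\qquad
\Lambda=\ord\bigl(M^{2+\eta}\log^C(3M/\lambda)\bigr).
\]
Summation over $M$ proves the theorem.
\end{proof}

\remark For $\xi=0$ the algorithm visits every level and computes every
intermediate solution, as the univariate algorithm of \cite{Str00} does. For fixed
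$\xi>0$, and with $1/\lambda$ and $1/\delta$ polynomially bounded, its cost is
almost linear in the number of samples plus the number of coefficients of
$p^{(N_0)}$. The bound is uniform in the nodes and the weights.

\section{Miscellaneous remarks}\label{s:misc}

The sum in Theorem~\ref{t:avg} cannot be replaced by a bound of order
$a^2\log\Gamma$ for each term. Take as nodes the $N\times N$ grid without its
diagonal, and define $T$ on $V_{(N,N)}$ by
\[
\|p\|_T^2=\|p\|^2+\frac5N\sum_{i\ne j}|p(i/N,j/N)|^2 .
\]
Then $I\le T\le(5N+1)I$. A polynomial $p\in X_1$ has no terms with $k_1=0$, so
its grid values sum to zero for each fixed $j$. The Cauchy--Schwarz inequality
gives $\|p\|_T^2\ge6\|p\|^2$, and the same holds on $X_2$. The polynomials $v$
that vanish at all nodes form a space of dimension $N$ on which $Tv=v$. They
satisfy $\|Q_iv\|_T^2=\langle v,Q_iv\rangle\le\|v\|_T\|Q_iv\|_T/\sqrt6$. Hence
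$\rho(N,N)\ge N$. For fixed $a$, a single level can thus attain the bound of
Theorem~\ref{t:avg} up to a logarithmic factor. At an exceptional level,
Theorem~\ref{t:main} guarantees only $n^{3/2+\eta}$ expected operations, up to
logarithmic factors.

Our results concern arithmetic complexity. We have not analyzed rounding errors.
The constants and the powers of the logarithm are large, and we make no claim
about practical running times. The argument uses positive definiteness in
\eqref{mono} and \eqref{submod}. It is also specific to two variables: in $d$
variables the complement of $S_1\cup S_2$ already has on the order of $a^2N^{d-2}$
elements. We leave the average cost of nested systems open for $d\ge3$.

\begin{thebibliography}{99}

\bibitem{Aka73}
{\sc H.~Akaike}, {\em Block Toeplitz matrix inversion}, SIAM J. Appl. Math., 24
(1973), pp.~234--241.

\bibitem{AG88}
{\sc G.~Ammar and W.~Gragg}, {\em Superfast solution of real positive definite
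Toeplitz systems}, SIAM J. Matrix Anal. Appl., 9 (1988), pp.~61--76.

\bibitem{AD96}
{\sc C.~Anderson and M.~D. Dahleh}, {\em Rapid computation of the discrete
Fourier transform}, SIAM J. Sci. Comput., 17 (1996), pp.~913--919.

\bibitem{BJS08}
{\sc A.~Bostan, C.-P. Jeannerod, and \'E.~Schost}, {\em Solving structured linear
systems with large displacement rank}, Theoret. Comput. Sci., 407 (2008),
pp.~155--181.

\bibitem{CT88}
{\sc T.~M. Cover and J.~A. Thomas}, {\em Determinant inequalities via information
theory}, SIAM J. Matrix Anal. Appl., 9 (1988), pp.~384--392.

\bibitem{CV98}
{\sc Z.~Cvetkovi\'c and M.~Vetterli}, {\em Oversampled filter banks}, IEEE Trans.
Signal Process., 46 (1998), pp.~1245--1255.

\bibitem{FGS95}
{\sc H.~G. Feichtinger, K.~Gr\"ochenig, and T.~Strohmer}, {\em Efficient
numerical methods in non-uniform sampling theory}, Numer. Math., 69 (1995),
pp.~423--440.

\bibitem{FS96}
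{\sc G.~Fiorentino and S.~Serra}, {\em Multigrid methods for symmetric positive
definite block Toeplitz matrices with nonnegative generating functions}, SIAM J.
Sci. Comput., 17 (1996), pp.~1068--1081.

\bibitem{Fre77}
{\sc R.~Freivalds}, {\em Probabilistic machines can use less running time}, in
Information Processing 77, North-Holland, 1977, pp.~839--842.

\bibitem{GW04}
{\sc J.~S. Geronimo and H.~J. Woerdeman}, {\em Positive extensions,
Fej\'er--Riesz factorization and autoregressive filters in two variables}, Ann.
of Math., 160 (2004), pp.~839--906.

\bibitem{HMT11}
{\sc N.~Halko, P.-G. Martinsson, and J.~A. Tropp}, {\em Finding structure with
randomness: probabilistic algorithms for constructing approximate matrix
decompositions}, SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{HJ13}
{\sc R.~A. Horn and C.~R. Johnson}, {\em Matrix Analysis}, Cambridge University
Press, second~ed., 2013.

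\bibitem{LL26}
{\sc Y.~Li and J.~Liu}, {\em A superfast direct solver for the 2D type-II inverse
nonuniform discrete Fourier transform based on hierarchically semiseparable
matrices}, arXiv:2607.00928, 2026.

\bibitem{ST99}
{\sc S.~Serra Capizzano and E.~Tyrtyshnikov}, {\em Any circulant-like
preconditioner for multilevel matrices is not superlinear}, SIAM J. Matrix Anal.
Appl., 21 (1999), pp.~431--439.

\bibitem{SDH14}
{\sc N.~Spillane, V.~Dolean, P.~Hauret, F.~Nataf, C.~Pechstein, and
R.~Scheichl}, {\em Abstract robust coarse spaces for systems of PDEs via
generalized eigenproblems in the overlaps}, Numer. Math., 126 (2014),
pp.~741--770.

\bibitem{Str00}
{\sc T.~Strohmer}, {\em A Levinson--Galerkin algorithm for regularized
trigonometric approximation}, SIAM J. Sci. Comput., 22 (2000), pp.~1160--1183.

\bibitem{TW05}
{\sc A.~Toselli and O.~Widlund}, {\em Domain Decomposition Methods: Algorithms
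and Theory}, Springer, 2005.

\bibitem{Tro11}
{\sc J.~A. Tropp}, {\em Improved analysis of the subsampled randomized Hadamard
transform}, Adv. Adapt. Data Anal., 3 (2011), pp.~115--126.

\bibitem{Tro12}
{\sc J.~A. Tropp}, {\em User-friendly tail bounds for sums of random matrices},
Found. Comput. Math., 12 (2012), pp.~389--434.

\bibitem{WEB24}
{\sc H.~Wilber, E.~N. Epperly, and A.~H. Barnett}, {\em Superfast direct
inversion of the nonuniform discrete Fourier transform via hierarchically
semi-separable least squares}, arXiv:2404.13223, 2024.

\end{thebibliography}

\end{document}
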